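# A Cube-Root Barrier for Squared-Error Cross-Validation of Additive Quantile Splines

Claude

*Autonomous unpublished manuscript*

Lian (2012) asked whether the number of knots in additive quantile regression can be chosen by cross-validation with least squares loss, particularly at extreme quantile levels. We answer this question for $V$-fold cross-validation of the quantile fit over at most $n^\omega$ knots, $1/3<\omega<1/2$. We assume a covariate density bounded above and below, and errors that are independent of the covariates, with all moments and a locally smooth density. If the target quantile differs from the mean and the components have smoothness $d>1$, the squared estimation error is at least $n^{-2/3-o(1)}$, however large $d$ is. Under a further condition, which covers symmetric unimodal errors, the sign of an explicit constant decides the behavior of the unpenalized fit. When it is positive, the lower bound is attained, and the optimal rate is achieved for $1/2<d<1$. When it is negative, cross-validation asymptotically selects the largest number of knots offered. Normal errors give the first outcome at every level $\tau$. Uniform errors give the second when $|\tau-1/2|>1/\sqrt{12}$.

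KEY WORDS: Bahadur–Kiefer remainder; Knot selection; Lower bound; Quantile regression.

## 1. INTRODUCTION

Additive models allow several covariates to act nonlinearly while retaining one-dimensional convergence rates (Stone 1985). At a quantile level $\tau\in(0,1)$, consider

$$Y_i=m(X_i)+\epsilon_i,\qquad m(x)=\mu+\sum_{j=1}^p m_j(x_j),\qquad i=1,\dots,n,\tag{1}$$

with iid observations and $P(\epsilon_i\le0\mid X_i)=\tau$. Lian (2012) estimated the components by splines, using two SCAD penalties to identify those that are zero or linear. His Theorem 1 gives squared error of order $n^{-2d/(2d+1)}$ for components of smoothness $d$, provided the number of knots $K$ is of order $n^{1/(2d+1)}$.

In practice $K$ must be chosen from the data. Lian's concluding section records a referee's suggestion to use cross-validation with least squares loss, for which there is an optimality theory in mean regression (Li 1987). It leaves open whether this works for quantile regression, especially when $\tau$ is large or small. We study the procedure that fits the quantile spline on the training data and scores it by squared error on the held-out data. One could instead cross-validate a least squares *fit* and reuse its $K$. That procedure tunes a mean regression and is not considered here.

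Squared error is known to be an inconsistent score for quantile forecasts (Gneiting 2011), but this does not settle the question. When the errors are independent of the covariates, the mean and the quantile differ by a constant. They have the same components, and every candidate is fitted to the correct quantile. One might expect the constant to cancel when candidates are compared.

We show that it cancels only to first order. The criterion retains the Bahadur–Kiefer remainder (Bahadur 1966; Kiefer 1967) of the average fitted value. For $K$ below $n^{1/3}$, this random remainder exceeds the variance of the fit, and cross-validation selects on it. Consequently, Lian's rate does not extend to this choice of $K$ for any $d>1$, unless the quantile equals the mean. For $K$ above $n^{1/3}$, a bias term takes over. It has the same order as the variance and can reverse the sign with which model size enters the criterion.

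Earlier work on cross-validation includes oracle inequalities for the risk defined by the validation loss (van der Vaart, Dudoit, and van der Laan 2006) and bandwidth selection for kernel quantile estimators (Li, Li, and Li 2021). Leung (2005) studied the choice of validation loss in the presence of outliers. The failure found here occurs even with bounded errors and, to our knowledge, has not been noted before.

The closest work on the bias is that of Bai et al. (2021). For linear quantile regression on $D$ Gaussian covariates, they obtained the coverage $\tau-(\tau-1/2)D/n$, and the corresponding intercept bias, to first order in the limiting ratio $D/n$. Our constant $\Gamma$ is the one their formulas suggest, but their proof relies on the Gaussian design. Franguridi, Gafarov, and Wüthrich (2021) treated the bias in fixed dimension, and Gibbs, Cherian, and Candès (2025) related coverage to the dual solution. For series estimators, Chao, Volgushev, and Cheng (2017) and Belloni et al. (2019) bounded the Bahadur remainder from above. Our problem requires its exact bias for splines and its joint fluctuations across values of $K$.

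Section 2 defines the procedure and states the results. Section 3 works out three error distributions. All proofs are in the Appendix.

## 2. CROSS-VALIDATION WITH SQUARED LOSS

### 2.1 Spline-Based Estimation

Divide $[0,1]$ into $K$ equal cells. Let $\mathcal S_K$ be the space of additive functions on $[0,1]^p$ whose components are splines of order $q$ on these cells. Its dimension is $D=1+p(K+q-2)$. With $\rho_\tau(u)=u\{\tau-I(u<0)\}$, define

$$\hat m_K=\arg\min_{g\in\mathcal S_K}\sum_{i=1}^n\rho_\tau\{Y_i-g(X_i)\}.\tag{2}$$

Ties are resolved by taking the lexicographically smallest coefficient vector in a fixed basis. If the design matrix is rank deficient, the definition is arbitrary.

For $q\ge3$, the two-fold penalized criterion of Lian (2012) is

$$\frac1n\sum_{i=1}^n\rho_\tau\{Y_i-g(X_i)\}+\sum_{j=1}^pp_{\lambda_1}(\|g_j\|_{L^2[0,1]})+\sum_{j=1}^pp_{\lambda_2}(\|g_j''\|_{L^2[0,1]}),\tag{3}$$

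where the $g_j$ are the empirically centered components of $g$. We use only the fact that the SCAD function $p_\lambda$ is constant beyond a fixed multiple of $\lambda$.

### 2.2 Tuning Parameter Selection

Fix $V\ge2$ and split the indices into folds $I_1,\dots,I_V$ of equal size. Let $\hat m_K^{(-v)}$ be the estimator (2) computed without fold $v$. For a fixed $\omega\in(0,1/2)$, put $\bar K=\lfloor n^\omega\rfloor$ and

$$\hat K\in\arg\min_{1\le K\le\bar K}\ \sum_{v=1}^V\sum_{i\in I_v}\{Y_i-\hat m_K^{(-v)}(X_i)\}^2.\tag{4}$$

As in Lian's procedure, $K$ is selected before any penalty is applied. For each $d>1/2$, the optimal order $n^{1/(2d+1)}$ lies in the search range once $\omega$ is close enough to $1/2$.

### 2.3 Asymptotic Results

Write $\|g\|^2=Eg(X)^2$. The model, $p$, $q$, and $\tau$ are fixed as $n\to\infty$. We make the following assumptions.

(A1) The density of $X$ is bounded away from zero and infinity on $[0,1]^p$.

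(A2) The error $\epsilon$ is independent of $X$ and has finite moments of all orders. Its distribution function $F$ satisfies $F(0)=\tau$. Its density $f$ is bounded, and is positive and continuously differentiable near zero.

(A3) Each $m_j$ is Hölder smooth of order $d>1/2$, and $q\ge\max(2,d)$.

Let $f_0=f(0)$ and $\theta=E\epsilon$, so that $\theta$ is the conditional mean minus the conditional quantile. The lower bound is stated for

$$\mathcal L(g)=\min_{c\in\mathbb R}\|g-m-c\|^2.$$

This loss ignores the intercept. It is at most $\|g-m\|^2$ and at most $p\sum_j\|g_j-m_j\|^2$, so the bound applies to both of these.

**Theorem 1.** Assume (A1)–(A3), $\theta\ne0$, $d>1$, and $\omega>1/(2d+1)$. Let $\omega_*=\min(\omega,1/3)$. For every $\eta>0$,

$$P\{\mathcal L(\hat m_{\hat K})\ge n^{-1+\omega_*-\eta}\}\to1.$$

If $q\ge3$, some $m_j$ is nonlinear, and $\lambda_1,\lambda_2\to0$ in probability, the same bound holds simultaneously for all local minimizers of (3) over $\mathcal S_{\hat K}$.

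For $\omega\ge1/3$ the bound is $n^{-2/3-\eta}$. For smaller $\omega$ it is, up to the factor $n^{-\eta}$, the variance $\bar K/n$ of the largest candidate. It holds at every fixed model satisfying the assumptions.

*Remark 1.* The barrier is caused by the validation loss. Assume (A1)–(A3) and $\omega>1/(2d+1)$. If $\theta=0$, or if the square in (4) is replaced by $\rho_\tau$, then $\|\hat m_{\hat K}-m\|^2=O_p(n^{-2d/(2d+1)+\eta})$ for every $\eta>0$. This is expected from the usual oracle inequalities, and a short proof is included in the Appendix.

To describe what happens above $n^{1/3}$, define

$$Q(u)=u^2+\frac{2\theta}{f_0}\{F(u)-\tau-f_0u\},\qquad A=\lim_{u\to0}\frac{Q(u)}{u^2}=1+\frac{\theta f'(0)}{f_0},$$

$$\Gamma=\frac{A\tau(1-\tau)}{f_0^2}+\frac{\theta(2\tau-1)}{f_0}.\tag{5}$$

The next condition ensures that the criterion does not reward approximation error. Section 3 verifies it for all symmetric unimodal errors.

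(A4) There is $c>0$ such that $Q(u)\ge cu^2$ for all $u$.

**Theorem 2.** Assume (A1)–(A4), $\omega>\max\{1/3,1/(2d+1)\}$, and $\Gamma>0$.

(a) If $d<1$, then $\|\hat m_{\hat K}-m\|^2=O_p(n^{-2d/(2d+1)})$.

(b) If $d\ge1$, then $\|\hat m_{\hat K}-m\|^2=O_p(n^{-2/3+\eta})$ for every $\eta>0$.

In particular, if $d>1$ and $\theta\ne0$, then $\|\hat m_{\hat K}-m\|^2=n^{-2/3+o_p(1)}$.

**Theorem 3.** Assume (A1)–(A4), $\omega>\max\{1/3,1/(2d+1)\}$, and $\Gamma<0$. Then, in probability,

$$\frac{\hat K}{\bar K}\to1,\qquad \frac n{\bar K}\|\hat m_{\hat K}-m\|^2\to\frac{p\tau(1-\tau)}{f_0^2}.$$

*Remark 2.* Informally, after rescaling and removing terms that do not depend on $K$, the criterion (4) behaves like

$$A\,n\,(\text{approximation error})^2+\Gamma D+\theta\times\{\text{noise of order }(nK)^{1/4}\}.$$

The noise terms at widely separated values of $K$ are asymptotically independent, so some of them are favorable. They dominate $\Gamma D$ until $K$ reaches $n^{1/3}$.

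## 3. EXAMPLES

### 3.1 Symmetric Unimodal Errors

Suppose $f$ is symmetric and unimodal. By reflection, take $\theta\ge0$. Then $f\ge f_0$ on $[0,2\theta]$ and $f\le f_0$ elsewhere. Hence $F(u)-\tau-f_0u\ge-f_0(u-2\theta)_+$, and

$$Q(u)\ge u^2-2\theta(u-2\theta)_+\ge 3u^2/4.$$

Thus (A4) holds.

*Normal errors.* Take unit variance and $z=\Phi^{-1}(\tau)$. Then $\theta=-z$, $f_0=\phi(z)$, and $A=1+z^2$. For $\tau>1/2$, the Mills ratio inequality $(1+z^2)(1-\tau)>z\phi(z)$ gives

$$\Gamma=\frac{(1+z^2)\tau(1-\tau)}{\phi(z)^2}-\frac{z(2\tau-1)}{\phi(z)}>\frac{z(1-\tau)}{\phi(z)}>0.$$

The case $\tau<1/2$ is symmetric, and $\Gamma>0$ is immediate at the median. With $d=2$, cubic splines, and $\omega>1/3$, the squared error is therefore $O_p(n^{-4/5+\eta})$ at the median and $n^{-2/3+o_p(1)}$ at every other level.

*Uniform errors.* On an interval of unit length, $\theta=1/2-\tau$ and $A=f_0=1$. Thus

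$$\Gamma=\tfrac14-3(\tau-\tfrac12)^2.$$

The sign changes at $\tau=1/2\pm1/\sqrt{12}$, approximately $0.211$ and $0.789$. Theorem 2 applies between these levels and Theorem 3 outside them.

### 3.2 Skewed Errors

Take standard exponential errors, shifted to have their lower quartile at zero, with $\tau=1/4$. Writing $z=\log(4/3)$, we have $\theta=1-z$, $f_0=3/4$, $A=z$, and $\Gamma=z-2/3<0$.

On $[-z,\infty)$, the bound $F''\ge-1$ gives $Q(u)\ge(1-4\theta/3)u^2\ge u^2/20$. On $(-\infty,-z]$, the function $Q(u)-u^2/20$ is decreasing. Hence (A4) holds, and the failure in Theorem 3 already occurs at a quartile.

## 4. CONCLUSION

In the location model studied here, scoring quantile splines by squared error limits the benefit of smoothness to $d=1$, unless the quantile equals the mean. For some error distributions and levels, it drives the number of knots to the top of the search range. Validation with the check loss avoids both effects.

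These results are asymptotic, and we make no claim about the size of the loss in small samples. We have not treated $\Gamma=0$ beyond the lower bound, heteroscedastic errors, or leave-one-out validation. The factors hidden in $n^{o(1)}$ also remain to be determined.

## APPENDIX

Below, $C$ and $c$ denote positive constants. An event holds with high probability (w.h.p.) if its complement has probability $O(n^{-M})$ for every $M$, uniformly in $K\le\bar K$ and in any other deterministic parameters. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le n^\eta\zeta$ w.h.p. for each $\eta>0$. Random $o(\cdot)$ bounds also hold uniformly and w.h.p. By a union bound, all such statements hold simultaneously over $K$.

When applied to a function that depends on the data, $E$ integrates over a fresh copy of $(X,\epsilon)$ only. Put

$$\mathbb G\varphi=\sum_i\{\varphi(X_i,\epsilon_i)-E\varphi\},\qquad \psi(u)=\tau-I(u<0),\qquad\psi_i=\psi(\epsilon_i).$$

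The proofs proceed as follows. Lemmas 1–3 bound the estimation error from above and below. Lemmas 4 and 5 expand the coverage of the fit to second order. The theorems follow by inserting this expansion into (4).

**Spline facts.** By (A1), orthogonality of centered components under Lebesgue measure, and equivalence of norms for polynomials, each $w\in\mathcal S_K$ can be written $\sum_jw_j(x_j)$ with

$$\|w_j\|\le C\|w\|,\qquad\sum_{\text{cells}}\sup_{\text{cell}}w_j^2\le CK\|w_j\|^2.\tag{A.1}$$

In particular, $\|w\|_\infty\le C\sqrt K\|w\|$. The Gram matrix of the normalized univariate B-splines $B$ is banded, with eigenvalues of order $1/K$. Its inverse therefore has $\ell_\infty$ operator norm $O(K)$ (Demko 1977), so

$$\|w_j\|_\infty\le CK\max_B|E\{B(X_j)w_j(X_j)\}|.\tag{A.2}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal S_K$. If $w=\Pi u$, then

$$|E(Bw_j)|=\Big|E\Big\{B\Big(u-\sum_{l\ne j}w_l\Big)\Big\}\Big|\le C\|u\|_\infty/K.$$

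Thus $\Pi$ is bounded in the supremum norm. Splines approximate $m$ uniformly within $CK^{-d}$ (de Boor 2001), so $e=\Pi m-m$ satisfies $\|e\|_\infty\le CK^{-d}$. Define

$$\delta=\sqrt{K/n},\quad a=\|e\|,\quad r=\sqrt{a^2+\delta^2},\quad\bar r=\delta+K^{-d},\quad h=\bar r+(K^2\bar r^2/n)^{1/3}.$$

We add a subscript $K$ when needed.

Define $\Lambda\in\mathcal S_K$ by $nf_0E(\Lambda w)=\sum_i\psi_iw(X_i)$ for all $w\in\mathcal S_K$, and put $\tilde\Delta=e+\Lambda$. An orthonormal basis $b$ of $\mathcal S_K$ has $|b(x)|^2\le CK$. By the matrix Bernstein inequality (Tropp 2012), its empirical Gram matrix $\hat\Sigma$ satisfies $\|\hat\Sigma-I\|\prec\delta$. We then have

$$\|\Lambda\|_\infty\prec\delta,\qquad nf_0^2\|\Lambda\|^2=\tau(1-\tau)D+O_\prec(\sqrt K),\qquad\mathbb G\Lambda\prec\sqrt K.\tag{A.3}$$

The first bound is Bernstein's inequality on a grid with $q$ points per cell in each coordinate. The second is the Hanson–Wright inequality given the covariates, together with $K\delta\le\sqrt K$. The third is Hoeffding's inequality given the covariates, together with $|\mathbb Gb|^2\prec nK$.

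**A tilted estimator.** For $|t|\le\sqrt K$, subtract $tEg$ from the objective in (2). Write $m+\Delta$ for the resulting estimator and $\Delta_i=\Delta(X_i)$. The case $t=0$ is (2).

On the event $\|\hat\Sigma-I\|\le1/2$, which depends only on the covariates, $\sum_i|g(X_i)|\ge cn\|g\|/\sqrt K$ on $\mathcal S_K$. The objective is then coercive for large $n$. The estimator is an extreme point of the solution set. Almost surely, it interpolates a set $H$ of exactly $D$ observations, whose design rows are linearly independent. There are $\alpha_i\in[\tau-1,\tau]$, with $\alpha_i=\psi(\epsilon_i-\Delta_i)$ for $i\notin H$, such that

$$\sum_i\alpha_iw(X_i)+tEw=0,\qquad w\in\mathcal S_K.\tag{A.4}$$

**Lemma 1.** Suppose a class of functions bounded by $b_0$ is covered by $n^{CJ}$ brackets of $L^1$ length $b_0/n$, where $J\ge1$. Then, simultaneously over the class,

$$\mathbb G\varphi\prec(nJE\varphi^2)^{1/2}+Jb_0.$$

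*Proof.* Clip the bracket endpoints to $[-b_0,b_0]$, and apply Bernstein's inequality and a union bound. An endpoint enclosing $\varphi$ has second moment at most $2E\varphi^2+4b_0^2/n$. Passing from the endpoints to $\varphi$ costs at most $b_0$. □

The classes used below are built from polynomially bounded Lipschitz functions of splines, and from indicators that $\epsilon$ lies below such a function. Since $f$ is bounded, a coefficient grid of mesh $n^{-C}$ gives the required brackets, with $J$ of the order of the number of coefficients. Unless stated otherwise, $J=K$.

**Lemma 2.** We have $\|\Delta\|\le Ca+O_\prec(\delta)$ and $\|\Delta\|_\infty\prec1$. If $K\ge n^c$ for a fixed $c>0$, then

$$\|\Delta\|_\infty\prec h,\qquad\|\Delta-\tilde\Delta\|\prec\bar r\sqrt h.$$

*Proof. Step 1.* The excess check loss $\ell(u)=\int_0^u\{F(v)-\tau\}\,dv$ satisfies $cu^2/(1+|u|)\le\ell(u)\le Cu^2$. Take $w\in\mathcal S_K$ with $\|w\|=s:=C_1a+n^\eta\delta$, where $C_1\ge1$ and $\eta$ is small. Since $d>1/2$ and $\omega<1/2$, we have $\|e+w\|_\infty\le CC_1$. Hence

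$$E\ell(e+w)-E\ell(e)\ge(c/C_1-C/C_1^2)s^2,$$

and the coefficient is positive for large $C_1$. By Lemma 1, the centered sum of the loss differences is $O_\prec(\sqrt{nK}s+K)$. The tilt contributes at most $\sqrt Ks$. Both are $o(ns^2)$, so convexity gives $\|\Delta-e\|\le s$ w.h.p. This proves the first two claims.

*Step 2.* Write $\Delta-e=\sum_lw_l$ as in (A.1), so that $\|w_l\|\prec\bar r$. Now let $s=\max_l\|w_l\|_\infty$, attained at $l=j$. Then $s\prec\sqrt K\bar r$, so $s=o(1)$. Suppose that $s\ge n^\eta h$, and put $s'=n^{-\eta/4}s$.

By (A.2), some B-spline $B$ has $|E(Bw_j)|\ge cs/K$. On its support, $w_j$ has boundedly many coefficients. Lemma 1 with bounded $J$ gives

$$\Big|\sum_iB(X_{ij})\psi\{\epsilon_i-w_j(X_{ij})\}\Big|\ge cns/K-O_\prec(\sqrt{n/K})\ge c'ns/K.$$

By (A.4), however, $\sum_iB(X_{ij})\alpha_i=O(1)$. So at least $cns/K$ observations have $X_{ij}$ in the support of $B$ and $\epsilon_i$ in the closed interval between $w_j(X_{ij})$ and $\Delta_i$.

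We count these observations in another way, again using Lemma 1 with bounded $J$. Those with $|\epsilon_i-w_j(X_{ij})|\le ps'$ number $O_\prec(ns'/K)$. Since $\|e\|_\infty\le s'$, each of the others has $|w_l(X_{il})|>s'$ for some $l\ne j$, and also $|\epsilon_i|\le(p+1)s$. By (A.1), $|w_l|$ exceeds $s'$ in $O_\prec(K\bar r^2/s'^2)$ cells. Each product of such a cell with the support of $B$ contains $O_\prec(ns/K^2+1)$ observations with $|\epsilon_i|\le(p+1)s$. The total is therefore

$$O_\prec\left\{\frac{ns}K\left(\frac{s'}s+\frac{\bar r^2}{s'^2}+\frac{K^2\bar r^2}{nss'^2}\right)\right\}=O_\prec(n^{-\eta/4}ns/K).$$

This is a contradiction, so $\|\Delta\|_\infty\prec h$.

*Step 3.* Take $w=\Delta-\tilde\Delta\in\mathcal S_K$, for which $\|w\|_\infty\prec h$. Equation (A.4) and $E(ew)=0$ give

$$\sum_i(\psi_i-\alpha_i)w(X_i)=nf_0E(\tilde\Delta w)+tEw.$$

By Lemma 1 and $|H|=D$, the left side is

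$$nE[\{F(\Delta)-\tau\}w]+O_\prec(\sqrt{nKh}\,\|w\|+Kh).$$

Taylor expansion yields $n\|w\|^2\prec(nh\bar r+\sqrt{nKh})\|w\|+Kh$. Hence $\|w\|\prec\bar r\sqrt h$. □

**Lemma 3.** Fix $j$ and $c,\eta>0$, and let $K\ge n^c$. W.h.p., $\mathcal L(g)\ge n^{-\eta}K/n$ for every $g\in\mathcal S_K$ whose empirical check loss cannot be reduced by adding an element of $\mathcal S_K$ depending only on $x_j$.

*Proof.* There are subgradients $\alpha_i$ of $\rho_\tau$ at the residuals of $g$ that are orthogonal to all splines in $x_j$, including constants. Put $u=g-m$, $\bar u=Eu$, and $s=\|u-\bar u\|$. We may assume $s\le\delta$. The residuals cannot all have the same strict sign, so $|\bar u|\le\max_i|\epsilon_i|+C\sqrt K\le n$ w.h.p.

We have $\alpha_i=\psi(\epsilon_i-\bar u)$ unless $|\epsilon_i-\bar u|\le|u(X_i)-\bar u|$. By Lemma 1, there are $O_\prec(ns+K)$ exceptions. Since $\sum_i\alpha_i=0$ and $K\le\sqrt n$, it follows that $F(\bar u)-\tau\prec s+n^{-1/2}$. Hence $\|u\|\prec s+n^{-1/2}$.

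Let $w$ be the version of $\Lambda$ formed from the splines in $x_j$ alone. Since $\alpha_i=\psi_i$ unless $|\epsilon_i|\le|u(X_i)|$, (A.3) and Lemma 1 give

$$cK\le\sum_i\psi_iw(X_i)=\sum_i(\psi_i-\alpha_i)w(X_i)\prec\delta(n\|u\|+K)\prec n\delta s+\sqrt K.$$

Therefore $\delta\prec s$. □

Let $N$ be the number of negative residuals. Taking $w=1$ in (A.4) gives

$$N-n\tau=t-\sum_{i\in H}(\tau-\alpha_i).\tag{A.5}$$

For $t=0$ this implies the bounds $n\tau-D\le N\le n\tau$ of Koenker and Bassett (1978). The next lemma shows that, after a small random tilt, $N$ is near the midpoint. It rests on smoothness of the distribution of the gradient, an idea used in fixed dimension by Portnoy (2012).

Call a density a *bump* if it is smooth and compactly supported, and its logarithmic gradient has all moments under it. Every ball supports such a density.

**Lemma 4.** Let $K\ge n^c$. Let $t=\sqrt KU$ or $t=-\sqrt KU$, where $U$ is independent of the data and has a fixed bump density on $[0,1]$. Then

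$$N-n\tau+D/2\prec\sqrt K+K^2/\sqrt n.$$

*Proof. Step 1.* Fix $c_0>0$ with $F(c_0)<1$. By (A1), the law of $X$ is a mixture with a uniform component. Let $\mathcal R$ contain the indices with $\epsilon_i>c_0$ and $X_i$ drawn from this component. Condition on all errors, on $\mathcal R$, on the covariates outside $\mathcal R$, and on the cells containing the coordinates $X_{ij}$, $i\in\mathcal R$. The relative positions of these coordinates within their cells are independent and uniform on $[0,1]$.

For each coordinate $j$ and cell $k$, divide the positions into groups of $q-1$, and condition on any left over. Consider the vector of the first $q-1$ power sums of a group. Its Jacobian is a nonzero multiple of a Vandermonde determinant, so its density is bounded below on some ball. Its law is therefore a mixture with a fixed bump component. Condition also on these mixture labels and on the vectors not drawn from the bump.

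There remain independent bump vectors $\xi_{jk1},\dots,\xi_{jkN_{jk}}$. W.h.p., all $N_{jk}\ge cn/K$. Let $\mathbb E$ denote expectation under this conditioning.

*Step 2.* Put $z_k(x)=\min\{1,(Kx-k+1)_+\}$. Since splines of order $q\ge2$ are continuous, every $g\in\mathcal S_K$ has the form

$$g(x)=g(0)+\sum_{j,k}c_{jk}(g)^T\big(z_k(x_j),\dots,z_k(x_j)^{q-1}\big)^T.$$

Thus $g(x)-Eg=\sum_{j,k}v_{jk}(x)^Tc_{jk}(g)$, where the entries of $v_{jk}(x)$ lie in $[-1,1]$. Consider the random linear functional

$$L(g)=\tau\sum_{i\in\mathcal R}g(X_i)+tEg=L_0(g)+\tau\sum_{j,k,l}\xi_{jkl}^Tc_{jk}(g)+tEg,$$

where $L_0$ is fixed by the conditioning. Adding $u$ to $t$ and $uv_{jk}(x)/(\tau N_{jk})$ to each $\xi_{jkl}$ adds $ug(x)$ to $L(g)$. Evaluation functionals span the dual of $\mathcal S_K$, so $L$ has a smooth conditional density $\pi$ on that space.

Let $\partial_x$ denote differentiation in the direction of evaluation at $x$. Then $(\partial_x\pi/\pi)(L)$ is the conditional expectation, given $L$, of the logarithmic derivative of the joint density of $(t,\xi)$ along the shift just described. That derivative is a sum of independent centered terms. The Jensen and Marcinkiewicz–Zygmund inequalities give, for each integer $s\ge1$,

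$$\big(\mathbb E|\partial_x\pi/\pi|^{2s}\big)^{1/(2s)}\le C_s\Big\{K^{-1/2}+\Big(\sum_{j,k}N_{jk}^{-1}\Big)^{1/2}\Big\}\le C_s\zeta,$$

where $\zeta=K^{-1/2}+K/\sqrt n$.

*Step 3.* The convex function $g\mapsto\sum_{i\notin\mathcal R}\rho_\tau\{Y_i-g(X_i)\}$ is fixed by the conditioning. Its subdifferentials at its vertices are parallelepipeds with disjoint interiors. The one at a vertex interpolating $H$ has coordinates $u_i=\tau-\alpha_i\in[0,1]$, $i\in H$, with $\partial/\partial u_i=\partial_{X_i}$.

Define $Z=\sum_{i\in H}(u_i-1/2)$ when $L$ lies inside such a parallelepiped, and $Z=0$ otherwise. By Lemma 2, w.h.p. $\|\Delta\|_\infty<c_0$, so that $\alpha_i=\tau$ on $\mathcal R$. Equations (A.4) and (A.5) then show that $N-n\tau+D/2=t-Z$.

On each parallelepiped, the integral of

$$\sum_{i\in H}\frac{\partial}{\partial u_i}\{u_i(1-u_i)Z^{2s-1}\pi\}$$

vanishes. Using $\sum_{i\in H}(1-2u_i)=-2Z$ and summing over the parallelepipeds, we obtain

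$$2\mathbb EZ^{2s}\le\frac{(2s-1)D}4\mathbb EZ^{2s-2}+\frac D4\mathbb E\Big(|Z|^{2s-1}\max_{i\notin\mathcal R}|\partial_{X_i}\pi/\pi|\Big).$$

Hölder's inequality gives $(\mathbb EZ^{2s})^{1/(2s)}\le C_s(\sqrt K+n^{1/(2s)}K\zeta)$. Since $s$ is arbitrary, the lemma follows. □

Define the coverage remainder and an auxiliary process by

$$R=nE\{F(\Delta)-\tau\}-\sum_i\psi_i,\qquad\nu(g)=\sum_i[I\{\epsilon_i<g(X_i)\}-F\{g(X_i)\}].$$

Let $\mathcal F$ be generated by the covariates and the signs of the errors. Note that $\tilde\Delta$ is $\mathcal F$-measurable. Put

$$W=\nu(\tilde\Delta)-\mathbb E\{\nu(\tilde\Delta)\mid\mathcal F\},\qquad\sigma=(nK)^{1/4}.$$

**Lemma 5.** Let $t=0$.

(a) For all $K\le\bar K$, $R\prec\sqrt{nr}+\sqrt{nK}\,r$.

(b) If $n^{1/(2d+1)}\le K\le n^{1/3}$, then $R=-W+O_\prec(\sqrt{K\sigma})$.

(c) If $1/2<d<1$, there is $\kappa>0$ such that, for $n^{1/(2d+1)-\kappa}\le K\le\bar K$,

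$$n\|\Delta\|^2=na^2+\tau(1-\tau)D/f_0^2+o(K),\qquad R=(1/2-\tau)D+o(nr^2).$$

*Proof.* We begin with two facts valid for every fixed tilt $t$. First, since $\nu(0)=-\sum_i\psi_i$,

$$R=(N-n\tau)-\{\nu(\Delta)-\nu(0)\}-\mathbb GF(\Delta).\tag{A.6}$$

The first term is $O(K)$ by (A.5). The last is $O_\prec(\sqrt{nK}r)$ by Lemmas 1 and 2.

The second fact is a regression version of the Markov property of order statistics, implicit in the finite-sample density of Koenker and Bassett (1978). Let $\mathcal H$ be generated by the covariates, the set $H$, the errors in $H$, and the signs of the other residuals. By convexity, whether the interpolant of $H$ is the lexicographically smallest minimizer depends only on the local increments of the objective. These are determined by the covariates, $H$, and the signs. Consequently, given $\mathcal H$, the errors outside $H$ are independent, and $\epsilon_i$ has law $F$ restricted to the observed side of $\Delta_i$.

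We shall use the elementary identity

$$\mathbb E\{I(\epsilon<y)-F(y)\mid I(\epsilon<z)\}=\{I(\epsilon<z)-F(z)\}\,k(y,z),\tag{A.7}$$

where

$$k(y,z)=\min\left\{\frac{F(y)}{F(z)},\frac{1-F(y)}{1-F(z)}\right\}.$$

When either argument is near zero, $k$ is Lipschitz and $0\le1-k(y,z)\le C|y-z|$. Put $\chi_i=I(\epsilon_i<\Delta_i)-F(\Delta_i)$.

(a) Given $\mathcal H$, the difference $\nu(\Delta)-\nu(0)$ is a sum of independent bounded terms. Its variance is at most $C\sum_i|\Delta_i|\prec nr$. By (A.7) and Lemma 1, its mean is

$$\sum_i\chi_i\{1-k(0,\Delta_i)\}+O(K)\prec\sqrt{nK}r.$$

Bernstein's inequality and (A.6) prove (a).

(b) In this range, $r$, $\bar r$, and $h$ are all of order $\delta$. Let $s=K\sigma/n\le\delta$, and define $\bar\nu(g)=s^{-1}\int_0^s\nu(g+u)\,du$.

For $0\le u\le s$, the conditional variance of $\nu(\Delta+u)-\nu(\Delta)$ given $\mathcal H$ is at most $Cns$. Its conditional mean is $O_\prec(K)$, by (A.7) and Lemma 1. The difference is therefore $O_\prec(\sqrt{K\sigma})$. Since $|\nu|\le n$, Fubini's theorem and Markov's inequality allow us to average over $u$. This gives

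$$\bar\nu(\Delta)-\nu(\Delta)\prec\sqrt{K\sigma}.$$

Similarly, for $0\le u\le s$,

$$\mathbb E\{\nu(\tilde\Delta+u)\mid\mathcal F\}-\nu(0)=\sum_i\psi_i[1-k\{\tilde\Delta(X_i)+u,0\}]\prec K,$$

and the conditional variance of $\nu(\tilde\Delta+u)-\nu(\tilde\Delta)$ given $\mathcal F$ is at most $Cns$. Hence

$$\bar\nu(\tilde\Delta)=\nu(0)+W+O_\prec(\sqrt{K\sigma}).$$

Finally, for fixed functions $g$ and $g'$, each summand of $\bar\nu(g)-\bar\nu(g')$ is bounded and centered, with second moment at most $C\|g-g'\|^2/s$. Lemmas 1 and 2 give

$$\bar\nu(\Delta)-\bar\nu(\tilde\Delta)\prec\sqrt{nK\delta^3/s}+K\prec\sqrt{K\sigma}.$$

Substitution into (A.6) proves (b).

(c) Take $\kappa$ small enough that $K\ge n^{1/3}$ throughout the range. Then $\bar r\le Cn^{2\kappa}\delta$ and $h\le Cn^{2\kappa}Kn^{-2/3}$. After decreasing $\kappa$, there is $c_1>0$ for which

$$nh\le n^{-c_1}K^2,\qquad\bar r\sqrt h\le n^{-c_1}\delta,\qquad\sqrt n\,\bar r\le n^{-c_1}K.\tag{A.8}$$

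Consider any $|t|\le\sqrt K$. Since $e$ is orthogonal to $\mathcal S_K$, (A.3), (A.8), and Lemma 2 give the stated expansion of $n\|\Delta\|^2$.

Next write $F(\Delta)-\tau=f_0e+f_0\Lambda+\{F(\Delta)-\tau-f_0\tilde\Delta\}$. Applying Hoeffding's inequality, (A.3), and Lemma 1 to the three terms gives

$$\mathbb GF(\Delta)\prec\sqrt n\,\bar r+\sqrt K+\sqrt{nKh}\,\bar r+Kh.$$

By (A.8), $\mathbb GF(\Delta)=o(K)$.

Put $y=-n^{c_1/2}h$, which tends to zero. The event $\|\Delta\|_\infty<|y|$ belongs to $\mathcal H$ and holds w.h.p. On this event,

$$\mathbb E\{\nu(y)\mid\mathcal H\}=F(y)\sum_i\chi_i/F(\Delta_i).$$

The terms with $i\in H$ are included, since they equal $-F(y)$ on both sides. The conditional variance is at most $Cn|y|$. Bernstein's inequality also gives $\tau\nu(y)/F(y)-\nu(0)\prec\sqrt{n|y|}$. By (A.8),

$$\nu(\Delta)-\nu(0)=\sum_i\chi_i\{1-\tau/F(\Delta_i)\}+o(K)=-\frac{f_0}\tau\sum_i\psi_i\Delta_i+o(K).$$

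The last equality is Lemma 1. For a fixed function in place of $\Delta$, the difference of the summands is centered, is bounded by $C\|\Delta\|_\infty$, and has second moment at most $CE|\Delta|^3$. At the estimator these bounds are $O_\prec(h)$ and $O_\prec(h\bar r^2)$.

Moreover,

$$\sum_i\psi_i\Delta_i=\sum_i\psi_ie(X_i)+nf_0E\{\Lambda(\Delta-e)\}=\tau(1-\tau)D/f_0+o(K).$$

Thus (A.6) becomes $R=N-n\tau+(1-\tau)D+o(K)$. For both random tilts in Lemma 4, it follows that $R=(1/2-\tau)D+o(K)$.

It remains to remove the tilt. For these two tilts and for $t=0$, Taylor expansion gives

$$R=\nu(0)+nf_0E\Delta+\tfrac12f'(0)\{na^2+\tau(1-\tau)D/f_0^2\}+o(nr^2).$$

Adding the optimality inequalities at two tilts shows that $E\Delta$ is nondecreasing in $t$. Up to $o(nr^2)$, the value of $R$ at $t=0$ therefore lies between its values at $\pm\sqrt KU$. This proves (c). □

**The cross-validation criterion.** The lemmas apply to each training sample, of size $n'=n(V-1)/V$. Let $\Delta_v$, $\tilde\Delta_v$, $R_v$, and $W_v$ refer to the sample without fold $v$, with $t=0$. Rosenthal's inequality, conditionally on that sample, and Lemma 2 give

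$$\sum_{i\in I_v}[\{\epsilon_i-\Delta_v(X_i)\}^2-\epsilon_i^2]=\frac nVE(\Delta_v^2-2\theta\Delta_v)+O_\prec(\sqrt n\,r).$$

Now use $u^2-2\theta u=Q(u)-2\theta\{F(u)-\tau\}/f_0$. After multiplying (4) by $V-1$ and removing terms free of $K$, we find that $\hat K$ minimizes a function satisfying

$$T(K)=\sum_{v=1}^V\{n'EQ(\Delta_v)-2\theta R_v/f_0\}+O_\prec(\sqrt n\,r_K).\tag{A.9}$$

Under (A2), $|Q(u)|\le Cu^2$ for all $u$.

*Proof of Theorem 1.* Fix an integer $M$ and exponents

$$1/(2d+1)<\gamma_0<\gamma_1<\dots<\gamma_M<\omega_*.$$

Since $\gamma_0<1/3$, (A.9) and Lemma 5(a) imply

$$T(K)\prec n^{(1+\gamma_0)/4}\quad\text{for all }K\text{ with }nr_K^2\le n^{\gamma_0}.\tag{A.10}$$

Let $K_l=\lfloor n^{\gamma_l}\rfloor$ and $\sigma_l=(nK_l)^{1/4}$ for $1\le l\le M$. Write $W^{(l)}$ for $\sum_vW_v$ at $K_l$. Lemma 5(b) gives

$$T(K_l)=2\theta W^{(l)}/f_0+O_\prec(\sqrt{K_l\sigma_l}).\tag{A.11}$$

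The remainder here and the bound in (A.10) are both smaller than $\sigma_l$ by a power of $n$.

Given $\mathcal F$, $W^{(l)}$ is the centered sum over $i$ of

$$Z_{il}=\sum_{v:\,i\notin I_v}[I\{\epsilon_i<\tilde\Delta_v(X_i)\}-I(\epsilon_i<0)],$$

with $\tilde\Delta_v$ computed at $K_l$. The vectors $(Z_{il})_{l\le M}$ are conditionally independent and bounded.

Let $\pi_{il}=P(Z_{il}\ne0\mid\mathcal F)$. By (A.3), $\pi_{il}\prec\delta_{K_l}$. Since $Z_{il}$ is integer valued, its conditional variance lies between $\pi_{il}(1-\pi_{il})$ and $V^2\pi_{il}$. All nonzero terms in $Z_{il}$ have the sign of $\epsilon_i$, so they cannot cancel. Therefore, for $i\notin I_1$,

$$\pi_{il}\ge c|\tilde\Delta_1(X_i)|\,I\{\psi_i\tilde\Delta_1(X_i)>0\}.$$

Lemma 1 gives $\sum_i\pi_{il}\ge cnE|\tilde\Delta_1|-O_\prec(K_l)$. Also, $E|\tilde\Delta_1|\ge\|\tilde\Delta_1\|^2/\|\tilde\Delta_1\|_\infty$, so $\delta_{K_l}\prec E|\tilde\Delta_1|$ by (A.3). The conditional standard deviation $s_l$ of $W^{(l)}$ thus satisfies

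$$\sigma_l\prec s_l\prec\sigma_l.$$

For $l<l'$, the conditional covariance of $W^{(l)}$ and $W^{(l')}$ is at most $C\sum_i\pi_{il}\prec\sigma_l^2$ in absolute value. Their correlation is $O_\prec(\sigma_l/\sigma_{l'})$, which tends to zero. By the conditional Lindeberg theorem, $(W^{(l)}/s_l)_{l\le M}$ converges to a standard normal vector.

With probability tending to $1-\Phi(1)^M$, some $l$ therefore has $\theta W^{(l)}\le-|\theta|s_l$. By (A.11), $T(K_l)$ is then below all the values in (A.10). Since $M$ is arbitrary,

$$P(na_{\hat K}^2+\hat K>n^{\gamma_0})\to1.$$

If $na_{\hat K}^2\ge n^{\gamma_0}/2$, use $\mathcal L(g)\ge a_{\hat K}^2$, which holds on $\mathcal S_{\hat K}$. Otherwise $\hat K\ge n^{\gamma_0}/2$, and Lemma 3 applies. Taking $\gamma_0$ close to $\omega_*$ proves the result for $\hat m_{\hat K}$.

Now let $g$ be a local minimizer of (3), and let $m_j$ be nonlinear. Only the case $\hat K\ge n^{\gamma_0}/2$ and $\mathcal L(g)\le\hat K/n$ needs attention. By (A1), $g_j-m_j$ is then within $o(1)$ of a constant in $L^2[0,1]$. Hence the distance of $g_j$ from the linear functions is bounded below. So are $\|g_j\|_{L^2[0,1]}$ and, by Poincaré's inequality, $\|g_j''\|_{L^2[0,1]}$.

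With probability tending to one, both penalties on this component are thus locally constant. The intercept is unpenalized and the check loss is convex, so $g$ satisfies the hypothesis of Lemma 3. □

*Proof of Theorem 2.* If $d\ge1$, then (A3) also holds for every exponent in $(1/2,1)$. Part (b) therefore follows from part (a), and the last assertion then follows from Theorem 1.

Let $d<1$ and $K_0=n^{1/(2d+1)}$. For $K\ge n^{-\kappa}K_0$, Lemma 5(c), (A.9), and $\|\Delta_v\|_\infty=o(1)$ give

$$T(K)/V=An'a_K^2+\Gamma D+o(nr_K^2).\tag{A.12}$$

Here $A>0$ by (A4). For $K<n^{-\kappa}K_0$, use (A4), $\|\Delta_v\|\ge a_K$, Lemma 5(a), and Young's inequality to obtain

$$\begin{aligned}T(K)&\ge cna_K^2-O_\prec(\sqrt{nr_K}+\sqrt{nK}r_K)\\&\ge c'nr_K^2-O_\prec(n^{1/3}+K)\ \ge\ c'nr_K^2-o(K_0).\end{aligned}\tag{A.13}$$

When $\Gamma>0$, these bounds give $T(K)\ge cnr_K^2-o(K_0)$ for all $K$, whereas $T(\lceil K_0\rceil)\le CK_0$. Hence $nr_{\hat K}^2\le CK_0$ w.h.p.

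For the fit on the full sample, apply Lemma 5(c) if $\hat K\ge n^{-\kappa}K_0$, and the first bound of Lemma 2 otherwise. In both cases $n\|\hat m_{\hat K}-m\|^2\le CK_0$ w.h.p. □

*Proof of Theorem 3.* After reducing $d$ if necessary, we may assume $d<1$ and $K_0=o(\bar K)$. Neither (A.12) nor (A.13) used the sign of $\Gamma$. Since $na_{\bar K}^2=o(\bar K)$ and $A>0$, they give

$$T(\bar K)/V=\Gamma p\bar K+o(\bar K),\qquad T(K)/V\ge\Gamma pK-o(\bar K)\quad(K\le\bar K).$$

As $\Gamma<0$, this forces $\hat K/\bar K\to1$. The limit of the squared error follows from Lemma 5(c). □

*Proof of Remark 1.* If $\theta=0$, then $T(K)=\sum_vn'\|\Delta_v\|^2+O_\prec(\sqrt nr_K)$. With check-loss validation, the same expansion holds with $E\ell(\Delta_v)$ in place of $\|\Delta_v\|^2$. These two quantities are comparable in the sense of $\prec$, because $\|\Delta_v\|_\infty\prec1$.

In either case, Lemma 3 and $\|\Delta_v\|\ge a_K$ show that $T(K)\ge n^{-\eta}nr_K^2$ w.h.p. whenever $nr_K^2\ge K_0=n^{1/(2d+1)}$. Lemma 2 gives $T(\lceil K_0\rceil)\prec K_0$. Thus $nr_{\hat K}^2\prec K_0$, and Lemma 2 completes the proof. □
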